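# Peaks and Pits: Minimizing the Number of Envious Agents in House Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a house allocation problem, each agent receives one house and the remaining houses stay vacant. Minimizing the number of envious agents is NP-hard, but Hosseini, Roy and Sethia (2025) gave polynomial time algorithms for single-peaked and for single-dipped rankings. We show that no axis is needed. For strict, complete rankings, the problem is polynomial time solvable on every *peak-pit* profile: among any three houses, one is never ranked first or one is never ranked last. This class contains both earlier domains, single-crossing preferences, and preferences given by distances in a tree network.

The result is tight in two senses. Every value-restricted domain defined by conditions on triples is either contained in the peak-pit domain or NP-hard. Moreover, peak-pit profiles are exactly those whose upper contour sets have VC dimension at most two, and the problem is NP-hard at dimension three. We also give an algorithm parameterized by the number of houses whose deletion leaves a peak-pit profile. Finally, we resolve the case of single-peaked rankings with ties. It is polynomial for single-plateaued rankings and interval approvals, and NP-hard in general, even with three indifference classes.

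## 1 Introduction

A house allocation problem asks us to assign $m$ houses to $n\le m$ agents, one house per agent. The houses may stand for dormitory rooms, offices, or public housing units. An agent is *envious* if she prefers someone else's house to her own. Nobody is envied for a vacant house, so a planner can reduce envy by choosing carefully which houses to use.

Gan et al. (2019) showed how to find an envy-free allocation in polynomial time whenever one exists. When none exists, it is natural to minimize the number of envious agents, denoted by $\mathsf{Envy}$. This problem is NP-hard (Kamiyama et al., 2021; Madathil et al., 2025).

Hosseini et al. (2025) approached it through restricted preferences. They gave one polynomial time algorithm for strict single-peaked rankings and another for single-dipped rankings, and they asked whether the algorithms extend to rankings with ties. Both algorithms use a left-to-right order of the houses that all agents share. This leaves a basic question: which property of the preferences makes envy minimization tractable?

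### 1.1 Our Contributions

We study this question through the *value restrictions* of Sen (1966), the classical conditions that rule out majority cycles. They require that, among any three houses, some house is never first, never last, or never in the middle. Single-peaked profiles satisfy never-last conditions, and single-dipped profiles satisfy never-first conditions. A *peak-pit* profile may combine conditions of these two kinds arbitrarily. Rankings are strict and complete, except in our results on ties.

**Polynomial Time Algorithm.** We minimize $\mathsf{Envy}$ on every peak-pit profile in time $O(m^3n^2)$ (Theorem 3.1). The algorithm needs only the rankings as input. It is slower than the algorithms of Hosseini et al. on their two domains, but it also covers single-crossing profiles, Arrow's single-peaked domains, Fishburn's alternating scheme, and rankings by distance in a tree. It rests on a structure theorem: in a peak-pit profile, every set of houses is described by a tree, and the houses that can be added to the tree harmlessly can be counted edge by edge. As a consequence, we can also decide whether minimum $\mathsf{Envy}$ is compatible with Pareto optimality (Corollary 3.11).

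**Fixed Parameter Tractability.** If deleting $\kappa$ houses leaves a peak-pit profile, we minimize $\mathsf{Envy}$ in time $4^{\kappa}(n+m)^{O(1)}$ (Theorem 3.10). Under the Exponential Time Hypothesis, the factor $4^\kappa$ cannot be replaced by $2^{o(\kappa)}$.

**A Dichotomy.** Sen's third condition behaves differently. The problem is NP-hard when every triple has a never-middle house (Theorem 4.2). This classifies all value-restricted domains defined by conditions on triples. Unless $\mathrm P=\mathrm{NP}$, such a domain is tractable if and only if all its profiles are peak-pit (Theorem 4.1). The same results give a sharp threshold in the VC dimension of the upper contour sets: dimension two is polynomial, and dimension three is NP-hard.

**Ties.** Consider weak rankings whose upper contour sets are intervals of a common axis. We minimize $\mathsf{Envy}$ in polynomial time if ties occur only at the top, at the bottom, or between opposite sides of the peak. This includes single-plateaued rankings and interval approvals. Without this restriction the problem is NP-hard, even with three indifference classes (Theorem 5.1). For single-peaked rankings and the measure $\mathsf{Envy}$, this answers the question of Hosseini et al.

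### 1.2 Additional Related Work

Madathil et al. (2025) minimize $\mathsf{Envy}$ in polynomial time when every agent approves a prefix or a suffix of an axis. Theorem 5.1 extends this to arbitrary intervals. Its algorithm adapts the decomposition that Baptiste (2006) introduced for scheduling unit jobs with few idle periods; see also Chrobak et al. (2021).

Peak-pit domains come from the theory of Condorcet domains (Danilov et al., 2012). They include the domains studied by Fishburn (1997) and Slinko (2019). Faliszewski et al. (2026) observe that they have received little attention in computational social choice.

Our trees use Demange's (1982) notion of single-peakedness on a tree, and Lemma 3.6 is a leaf-removal argument in the style of Trick (1989). Dynamic programs that partition agents by their favorite selected alternative are well known for the Chamberlin–Courant voting rule (Betzler et al., 2013; Skowron et al., 2015; Peters et al., 2022). For that rule, selecting an extra alternative never hurts. In our problem it can, and most of Section 3.1 deals with this difference. Faliszewski et al. (2022) proved hardness results for voting problems on group-separable profiles, which satisfy never-middle conditions. The profile in Theorem 4.2 is of the caterpillar type that they study.

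## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$. An instance consists of agents $N=[n]$, a set $H$ of $m\ge n$ houses, and a ranking $\succeq_i$ of $H$ for every agent $i$. Before Section 5, all rankings are strict and complete. Thus $a\succeq_i b$ means that $a\succ_i b$ or $a=b$.

**Allocations.** An allocation is an injective map $A:N\to H$. It *uses* the set $A(N)$, and all other houses are *vacant*.

**Fairness.** Agent $i$ is *envious* if $A(j)\succ_i A(i)$ for some $j$, and is *envy-free* otherwise. The number of envious agents is $\mathsf{Envy}(A)$. For a nonempty set $S\subseteq H$, let $\mathrm{top}_i(S)$ be the favorite house of $i$ in $S$, and put
$$\mathrm{tops}(S)=\{\mathrm{top}_i(S): i\in N\}.$$

**Lemma 2.1.** *Let $|S|=n$. The minimum of $\mathsf{Envy}$ over allocations that use $S$ is $n-|\mathrm{tops}(S)|$.*

*Proof.* Agent $i$ is envy-free exactly when she receives $\mathrm{top}_i(S)$. Hence at most $|\mathrm{tops}(S)|$ agents are envy-free. To attain the bound, give each house of $\mathrm{tops}(S)$ to an agent whose favorite it is, and assign the rest of $S$ arbitrarily. ∎

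**Efficiency.** An allocation is *Pareto optimal* if every allocation that makes some agent better off makes another agent worse off.

**Domains.** We write $abc$ for the order $a\succ b\succ c$. A *Latin square* consists of three agents who order three distinct houses as $abc$, $bca$ and $cab$. A profile is *value-restricted* if it has no Latin square, which is equivalent to Sen's condition above.

**Definition 2.2 (Peak-Pit Profile).** A profile is *peak-pit* if every set of three houses contains a house that no agent ranks first among the three, or a house that no agent ranks last among the three.

In a Latin square, each of the three houses occurs both first and last. Peak-pit profiles are therefore value-restricted.

Single-peaked and single-dipped profiles are peak-pit, because the middle one of any three houses on the axis is never last or never first, respectively. Single-crossing profiles are also known to be peak-pit (see Faliszewski et al., 2026).

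For another example, place agents and houses in a tree network, and let agents rank houses by increasing distance, without ties. Take three houses and the point where the three paths between them meet. Every agent reaches at least two of the houses through this point. The house nearest to the point is therefore never last.

The *upper contour sets* of a profile are the initial segments of its rankings, including $\emptyset$ and $H$. A set $U\subseteq H$ is *shattered* if each subset of $U$ is the intersection of $U$ with an upper contour set. The *VC dimension* is the largest size of a shattered set. A triple is shattered exactly when each of its houses occurs both first and last in it. Hence a profile is peak-pit if and only if its VC dimension is at most two.

## 3 Peak-Pit Preferences: A Polynomial Time Algorithm

This section proves our main result.

**Theorem 3.1.** *Given an instance with strict, complete rankings that form a peak-pit profile, an allocation minimizing $\mathsf{Envy}$ can be found in time $O(m^3n^2)$.*

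**Intuition and Challenges.** By Lemma 2.1, we want a set of exactly $n$ houses with as many distinct favorites as possible. There are two difficulties.

First, the favorites need not lie along a line. We arrange them in a tree, which depends on the solution and must be found by the algorithm.

Second, envious agents also need houses. A single extra house can attract every agent and reduce the number of favorites to one. We must therefore know how many houses can be added without changing anyone's favorite. Whether a house is harmless in this sense can depend on many selected houses at once. We show that, if the tree may contain some houses that are nobody's favorite, then it suffices to test the remaining houses against the two ends of one edge.

**Notations.** For distinct houses $a,b$, let $N_{a\succ b}=\{i\in N:a\succ_i b\}$. For any houses $a,b$, possibly equal, their *shadow* is
$$D(a,b)=\{g\in H:\ \text{for every } i\in N,\ a\succeq_i g \text{ or } b\succeq_i g\}.$$
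Write $D(a)=D(a,a)$, and note that $a\in D(a)\subseteq D(a,b)$. A house lies outside $D(a,b)$ exactly when some agent strictly prefers it to both $a$ and $b$.

A tree $\Gamma$ with vertex set $T\subseteq H$ is a *support tree* if the preference of each agent $i$ strictly decreases along every path that starts at $\mathrm{top}_i(T)$. Equivalently, no agent ranks a vertex below two of its neighbors. Indeed, the latter condition says that a path which has started to descend must keep descending.

Let $D(\Gamma)$ be the union of the shadows $D(t)$ of the vertices of $\Gamma$ and the shadows $D(a,b)$ of its edges. No agent strictly prefers a house of $D(\Gamma)$ to her favorite in $T$. Therefore
$$T\subseteq S\subseteq D(\Gamma)\quad\Longrightarrow\quad \mathrm{top}_i(S)=\mathrm{top}_i(T)\ \text{ for all } i\in N. \tag{1}$$

**Example 3.2.** Consider the following three rankings, each held by at least one agent:
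$$a\succ z\succ b\succ g\succ c,\qquad b\succ z\succ a\succ g\succ c,\qquad c\succ g\succ z\succ a\succ b.$$
Every triple has a never-last house. For $S=\{a,b,c,g,z\}$ we have $\mathrm{tops}(S)=\{a,b,c\}$. The house $z$ is nobody's favorite, but it lies in the shadow of no pair of favorites. Now take the star with center $z$ and leaves $a,b,c$. It is a support tree, and the remaining house $g$ lies in the shadow of its edge $zc$.

### 3.1 Structural Properties

The following theorem says that every set of houses has a description of this kind.

**Theorem 3.3.** *In a peak-pit profile, for every nonempty $S\subseteq H$ there is a support tree $\Gamma$ whose vertex set $T$ satisfies $T\subseteq S\subseteq D(\Gamma)$. Moreover, $\Gamma$ can be chosen so that $N_{a\succ b}\neq\emptyset$ for all distinct $a,b\in T$.*

We need three lemmas. The first lets us discard a house that lies in the shadow of two others.

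**Lemma 3.4.** *In a value-restricted profile, if $g\in D(a,b)$ and $a\in D(c,d)$, then*
$$g\in D(b,c)\cup D(b,d)\cup D(c,d).$$
*The houses need not be distinct.*

*Proof.* Suppose not. Then some agent $i$ strictly prefers $g$ to $b$ and $c$, some agent $j$ strictly prefers $g$ to $b$ and $d$, and some agent $k$ strictly prefers $g$ to $c$ and $d$.

Since $g\in D(a,b)$, we have $a\succeq_i g\succ_i c$ and $a\succeq_j g\succ_j d$. Since $a\in D(c,d)$, it follows that
$$d\succeq_i a\succeq_i g\succ_i c \qquad\text{and}\qquad c\succeq_j a\succeq_j g\succ_j d.$$
Agent $k$ weakly prefers $c$ or $d$ to $a$. By symmetry, assume that $c\succeq_k a$, so that $g\succ_k c\succeq_k a$.

Agent $i$ shows that $c\notin\{a,g\}$, and agent $k$ shows that $g\ne a$. Thus $i,j,k$ order three distinct houses as $agc$, $cag$ and $gca$. This is a Latin square, a contradiction. ∎

The second lemma splits a shadow at an intermediate house.

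**Lemma 3.5.** *In a value-restricted profile, let $a,b,c$ be distinct houses. Suppose that, among these three, $c$ is last for no agent and first for some agent. Then $D(a,b)\subseteq D(a,c)\cup D(c,b)$.*

*Proof.* Suppose that $g\in D(a,b)$ lies in neither set on the right. Some agent $i$ strictly prefers $g$ to $a$ and $c$, and hence $b\succeq_i g\succ_i c$. As $c$ is never last,
$$b\succeq_i g\succ_i c\succ_i a.$$
Symmetrically, some agent $j$ has $a\succeq_j g\succ_j c\succ_j b$.

Let $k$ be an agent who prefers $c$ to both $a$ and $b$. She weakly prefers $a$ or $b$ to $g$, and by symmetry we may assume that $c\succ_k a\succeq_k g$. Agent $i$ shows that $g,c,a$ are distinct. The agents $i,j,k$ order them as $gca$, $agc$ and $cag$, which is a Latin square. ∎

The third lemma provides the tree.

**Lemma 3.6.** *Let $T$ be a nonempty set of houses in which every triple has a never-last house. Then there is a support tree with vertex set $T$.*

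*Proof.* We use induction on $|T|$. The claim is trivial for $|T|\le2$. Otherwise, let $\ell$ be the house of $T$ that agent $1$ likes least. For distinct $x,y\in T\setminus\{\ell\}$, write $x\to y$ if $x$ is never last in $\{\ell,x,y\}$. Agent $1$ ranks $\ell$ last in this triple, so $x\to y$ or $y\to x$.

We claim that $x\to y$ and $y\to z$ imply $x\to z$ for distinct $x,y,z$. Otherwise, some agent prefers both $\ell$ and $z$ to $x$. Since $x\to y$, she prefers $x$ to $y$. She then ranks $y$ last in $\{\ell,y,z\}$, contradicting $y\to z$.

The relation is thus complete and transitive. Hence some $p\in T\setminus\{\ell\}$ satisfies $p\to x$ for all $x\in T\setminus\{\ell,p\}$. Take a support tree on $T\setminus\{\ell\}$ and attach $\ell$ as a leaf to $p$. By the choice of $p$, no agent ranks $p$ below both $\ell$ and another neighbor. The result is therefore a support tree. ∎

*Proof of Theorem 3.3.* Say that $T\subseteq S$ *generates* $S$ if every house of $S$ lies in $D(a,b)$ for some $a,b\in T$. The set $S$ generates itself. Let $T$ be an inclusion-minimal generating set. We claim that
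$$a\notin D(c,d)\qquad\text{for all } a\in T \text{ and } c,d\in T\setminus\{a\}. \tag{2}$$
Suppose that $a\in D(c,d)$. Then $D(a)\subseteq D(c,d)$. By Lemma 3.4, each $D(a,b)$ with $b\in T\setminus\{a\}$ is also covered by shadows of pairs from $T\setminus\{a\}$. Thus $T\setminus\{a\}$ generates $S$, contradicting minimality.

Taking $c=d$ in (2) proves the last sentence of the theorem. Taking $c\neq d$ shows that, in every triple from $T$, each house is first for some agent. Since the profile is peak-pit, every such triple has a never-last house. Lemma 3.6 now gives a support tree $\Gamma$ on $T$.

It remains to show that $D(a,b)\subseteq D(\Gamma)$ for all $a,b\in T$. We use induction on the distance between $a$ and $b$ in $\Gamma$. Distances zero and one are covered by the definition of $D(\Gamma)$.

For larger distances, let $c$ be an interior vertex of the path from $a$ to $b$. For each agent, the path from her favorite vertex to $a$ or the path from it to $b$ contains $c$. Hence $c$ is never last in $\{a,b,c\}$. By (2), it is first for some agent. Lemma 3.5 gives $D(a,b)\subseteq D(a,c)\cup D(c,b)$, and the induction hypothesis applies to both sets. ∎

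Shadows of different edges can overlap. The next lemma lets us count each house only once.

**Lemma 3.7.** *Let $\Gamma$ be a support tree rooted at $r$. The set $D(r)$ and the sets $D(p,c)\setminus D(p)$, where $p$ is the parent of $c$, are pairwise disjoint. Their union is $D(\Gamma)$.*

*Proof.* If $p$ is the parent of $c$, then
$$D(c)\subseteq D(p,c)=D(p)\cup\big(D(p,c)\setminus D(p)\big).$$
Induction on the depth of $c$ shows that the listed sets cover $D(\Gamma)$.

For disjointness, let $g\in D(p,c)\setminus D(p)$. Some agent $i$ has $g\succ_i p$, and therefore $c\succeq_i g\succ_i p$. Since she prefers $c$ to $p$, her favorite vertex lies in the subtree of $c$. Every path from it to a vertex outside that subtree passes through $p$. She thus strictly prefers $g$ to every vertex outside the subtree.

It follows that $g\notin D(r)$. It also follows that $g\notin D(p',c')$ whenever $c'$ lies outside the subtree of $c$ and $p'$ is the parent of $c'$. Of any two distinct vertices, one lies outside the subtree of the other. This proves disjointness. ∎

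### 3.2 The Algorithm

We root every tree at the favorite vertex of agent $1$. A pair of houses $(p,t)$ is an *arc* if $p\succ_1 t$ and $N_{t\succ p}\neq\emptyset$. Its *territory* and its *block* are
$$X(p,t)=N_{t\succ p},\qquad B(p,t)=D(p,t)\setminus D(p).$$
To represent roots, we also include an arc $(\bot,t)$ for every house $t$, with $X(\bot,t)=N$ and $B(\bot,t)=D(t)$. For every arc $(p,t)$, the territory is nonempty and the block contains $t$.

**Lemma 3.8.** *Fix a house $t$ in a peak-pit profile. The territories of any two arcs $(t,c)$ and $(t,c')$ are disjoint or nested. Consequently, the agents can be ordered so that all these territories are intervals.*

*Proof.* Suppose that $X(t,c)$ and $X(t,c')$ intersect and neither contains the other. Then one agent has $c\succ t\succ c'$, another has $c'\succ t\succ c$, and a third ranks $t$ last in $\{t,c,c'\}$. Agent $1$ ranks $t$ first in this triple. Each of the three houses thus occurs both first and last, a contradiction.

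The required order is obtained by a depth-first traversal of the inclusion forest of the territories and the singletons. ∎

We now define the objects over which the algorithm optimizes. A *branch* with *head* $(p,t)$, where $(p,t)$ is an arc, consists of

- a set $S_t$ with $t\in S_t\subseteq B(p,t)$, and
- zero or more *sub-branches* with heads $(t,c_1),\dots,(t,c_q)$, whose territories $X(t,c_1),\dots,X(t,c_q)$ are pairwise disjoint subsets of $X(p,t)$.

The recursion ends because it descends in the ranking of agent $1$. The *cell* of $t$ is $X(p,t)\setminus\bigcup_j X(t,c_j)$.

Unfolding a branch gives a rooted tree whose nodes are labeled by houses. The *size* of the branch is the sum of $|S_t|$ over all nodes, and its *value* is the number of nodes with a nonempty cell. A branch is *complete* if its head has the form $(\bot,r)$.

**Lemma 3.9.** *Let the profile be peak-pit.*

1. *In a complete branch, the labels are distinct and the sets $S_t$ are pairwise disjoint. If $S$ is their union, then $\mathrm{top}_i(S)=t$ exactly when $i$ is in the cell of $t$. In particular, the branch has size $|S|$ and value $|\mathrm{tops}(S)|$.*
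2. *Every nonempty $S\subseteq H$ arises from a complete branch in this way.*

*Proof.* (1) Territories are nested along paths from the root, and siblings have disjoint territories. The nodes whose territories contain an agent $i$ therefore form a path from the root. This path ends at the unique node $u(i)$ whose cell contains $i$. By the definition of a territory, $i$ prefers a child to its parent exactly when the child lies on this path. Her preference thus strictly decreases along every path that starts at $u(i)$.

Let $v,w$ be distinct nodes, named so that $v$ is not an ancestor of $w$. Choose an agent $i$ in the territory of $v$. The path from $u(i)$ to $w$ passes through $v$, so she strictly prefers the label of $v$ to the label of $w$. Hence the labels are distinct, and they form a support tree $\Gamma$ on some set $T$.

By Lemma 3.7, the sets $S_t$ are pairwise disjoint and $T\subseteq S\subseteq D(\Gamma)$. Implication (1) now shows that $\mathrm{top}_i(S)$ is the label of $u(i)$.

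(2) Take $\Gamma$ and $T$ from Theorem 3.3, and root $\Gamma$ at $\mathrm{top}_1(T)$. Agent $1$ prefers each parent to each of its children, and some agent has the opposite preference. Every parent–child pair is therefore an arc.

No agent ranks a vertex $t$ below two of its neighbors. Hence the territories of the children of $t$ are pairwise disjoint. For the same reason, if $t$ has a parent $p$, these territories avoid $N_{p\succ t}$ and so lie in $X(p,t)$.

Let $S_t$ be the intersection of $S$ with the block of $t$. This defines a complete branch, and by Lemma 3.7 the sets $S_t$ have union $S$. ∎

**Overview of Algorithm 1.** Let $F(p,t,s)$ be the largest value of a branch with head $(p,t)$ and size $s$, or $-\infty$ if there is none. A node may have many children, so we cannot try all sets of children. Instead, we scan the agents in the order given by Lemma 3.8. At each step we pass over one agent, let one agent claim $t$, or delegate an interval of agents to a sub-branch. A state $(x,s,f)$ records the number $x$ of agents scanned, the size $s$ so far, and whether $t$ has been claimed.

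**Algorithm 1** (Minimizing $\mathsf{Envy}$ on a peak-pit profile)

1. Compute all arcs, territories and blocks.
2. Process the houses $t$ from agent $1$'s worst to her best. For each $t$, order the agents as $\sigma_1,\dots,\sigma_n$ according to Lemma 3.8, and perform Steps 3 and 4 for every arc $(p,t)$.
3. Build an acyclic digraph on the states $(x,s,f)$ with $0\le x\le n$, $s\in[n]$ and $f\in\{0,1\}$. The *initial* states are $(0,s,0)$ with $s\le|B(p,t)|$. There are three kinds of edges.
   - *Pass:* $(x-1,s,f)\to(x,s,f)$, of weight $0$.
   - *Claim:* $(x-1,s,0)\to(x,s,1)$, of weight $1$, if $\sigma_x\in X(p,t)$.
   - *Delegate:* $(x-1,s,f)\to(y,s+s',f)$, of weight $F(t,c,s')$, for each $s'\in[n-s]$ and each arc $(t,c)$ with $X(t,c)=\{\sigma_x,\dots,\sigma_y\}\subseteq X(p,t)$.
4. For $s\in[n]$, set $F(p,t,s)$ to the largest weight of a path from an initial state to $(n,s,0)$ or $(n,s,1)$.
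5. Choose $r$ maximizing $F(\bot,r,n)$. Trace back an optimal branch and its set $S$, and allocate $S$ as in Lemma 2.1.

*Proof of Theorem 3.1.* We first show by induction that Step 4 computes $F(p,t,s)$. Every arc $(t,c)$ has $t\succ_1c$, so the entries $F(t,c,\cdot)$ are available when $t$ is processed.

Consider a path of finite weight as in Step 4. Its initial state specifies $|S_t|$. Its delegate edges specify optimal sub-branches with pairwise disjoint territories inside $X(p,t)$. The path has at most one claim edge, and it has one only if the cell of $t$ is nonempty. We thus obtain a branch of size $s$ whose value is at least the weight of the path.

Conversely, consider a branch with head $(p,t)$ and size $s$. The territories of its sub-branches are disjoint intervals. Start at $(0,|S_t|,0)$ and delegate these intervals. Use a claim edge at one agent of the cell if there is such an agent, and pass over all other agents. The resulting path has weight at least the value of the branch. So Step 4 is correct.

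By Lemma 3.9,
$$\max_{r\in H}F(\bot,r,n)=\max_{S\subseteq H,\ |S|=n}|\mathrm{tops}(S)|.$$
By Lemma 2.1, the output minimizes $\mathsf{Envy}$.

All shadows and all orders of the agents can be computed in time $O(m^3n)$. There are $O(m^2)$ arcs, and each digraph has $O(mn^2)$ edges. The total time is $O(m^3n^2)$. ∎

### 3.3 Nearly Peak-Pit Preferences

A few exceptional houses, which agents may rank arbitrarily, do not destroy tractability.

**Theorem 3.10.** *Consider an instance with strict, complete rankings. Let $\kappa$ be the least number of houses whose deletion leaves a peak-pit profile. An allocation minimizing $\mathsf{Envy}$ can be found in time $4^{\kappa}(n+m)^{O(1)}$.*

*Proof.* We first find a smallest deletion set $Z$. It must meet every triple that violates Definition 2.2. Branching on the three houses of such a triple, with increasing depth bounds, finds $Z$ in time $3^\kappa(n+m)^{O(1)}$.

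For each $Z'\subseteq Z$ with $|Z'|\le n$, we maximize $|\mathrm{tops}(S)|$ over the sets $S$ of size $n$ with $S\cap Z=Z'$. If $|Z'|=n$, there is only one such set. Otherwise, $S\setminus Z$ arises from a complete branch of size $n-|Z'|$ in the profile restricted to $H\setminus Z$. By Lemma 3.9, an agent $i$ in the cell of $t$ has
$$\mathrm{top}_i(S)=\mathrm{top}_i(Z'\cup\{t\}).$$

We run Algorithm 1 on $H\setminus Z$ with an extra index $Q\subseteq Z'$ in every state and every entry of $F$. This index records the houses of $Z'$ that have been claimed. Initial states have $Q=\emptyset$, and the edges change as follows.

- For $\sigma_x\in X(p,t)$, let $h$ be her favorite in $Z'\cup\{t\}$. If $h=t$, she has the original claim edge. If $h\in Z'\setminus Q$, she instead has an edge of weight $1$ that adds $h$ to $Q$ and leaves $f$ unchanged. If $h\in Q$, she has no claim edge.
- A delegate edge uses an entry $F(t,c,s',Q')$ with $Q'\cap Q=\emptyset$, and replaces $Q$ by $Q\cup Q'$.

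The argument for Theorem 3.1 shows that the new table maximizes, over branches and choices of claims, the number of claimed houses. Each house is claimed at most once, and only by an agent whose favorite in $S$ it is. Every such choice of claims is allowed. For a fixed complete branch, the best choice thus yields exactly $|\mathrm{tops}(S)|$. The optimum for $Z'$ is therefore $\max_{r,Q}F(\bot,r,n-|Z'|,Q)$.

There are $3^{|Z'|}$ disjoint pairs $(Q,Q')$, and $\sum_{Z'\subseteq Z}3^{|Z'|}=4^\kappa$. ∎

### 3.4 Fairness and Efficiency

Hosseini et al. (2025) decide, on their two domains, whether minimum $\mathsf{Envy}$ and Pareto optimality can be achieved together. This also extends to our setting.

**Corollary 3.11.** *Given a peak-pit profile of strict, complete rankings, we can decide in polynomial time whether some allocation minimizing $\mathsf{Envy}$ is Pareto optimal, and find one if so.*

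*Proof.* Let $\pi=|\mathrm{tops}(H)|$. A Pareto optimal allocation uses every house of $\mathrm{tops}(H)$, since otherwise an agent could move to her vacant first choice. It therefore has at most $\pi$ envy-free agents.

Now let the agents pick houses in turn, starting with one agent for each distinct first choice. This serial dictatorship is Pareto optimal and has $\pi$ envy-free agents. Hence it suffices to test whether the minimum of $\mathsf{Envy}$ equals $n-\pi$, which Theorem 3.1 allows. ∎

## 4 Value-Restricted Domains: A Dichotomy

A *pattern* is a set of linear orders of three symbols. Let $\mathcal A$ be a family of patterns that is closed under renaming symbols and under taking subsets. The *triple domain* of $\mathcal A$ consists of all profiles of strict, complete rankings in which the orders induced on any three houses form a pattern of $\mathcal A$. Let
$$\mathsf M=\{abc,\ acb,\ bca,\ cba\}$$
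be the pattern of all orders in which $a$ is not in the middle.

**Theorem 4.1.** *Suppose that no pattern of $\mathcal A$ contains a Latin square. If $\mathsf M\notin\mathcal A$, then every profile in the triple domain of $\mathcal A$ is peak-pit, and $\mathsf{Envy}$ can be minimized on it in polynomial time. If $\mathsf M\in\mathcal A$, then minimizing $\mathsf{Envy}$ on this domain is NP-hard.*

We begin with the hardness result.

**Theorem 4.2.** *Minimizing $\mathsf{Envy}$ is NP-hard for strict, complete rankings, even if every triple has a never-middle house and the VC dimension is at most three.*

*Proof.* We reduce from Vertex Cover. Let $G=(V,E)$ be a graph without isolated vertices, and let $\mathrm{vc}(G)$ be the size of a smallest vertex cover. Put $n=2|E|+1$.

The houses are a house $z$, the edges, the vertices, and a set $W$ of $n$ further houses. Fix a *base order* that lists $z$ first, then $E$, then $V$, and then $W$. One agent has the base order as her ranking. For each edge $e$ and each endpoint $v\in e$, an agent $(v,e)$ ranks $v$ first, $e$ second, and all other houses in the base order.

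*The profile has the stated properties.* In any triple, let $x$ be the house that comes last in the base order. The agent with the base order ranks $x$ last in the triple, and so does agent $(v,e)$ if $x\notin\{v,e\}$. If $x=v$, she ranks it first. If $x=e$, the triple contains no vertex, so she again ranks it first. Thus $x$ is never in the middle.

Among any four houses, let $y$ come first in the base order. No agent ranks all the other three above $y$, because she moves at most two houses. Hence no set of four houses is shattered.

*The optimum determines $\mathrm{vc}(G)$.* We claim that
$$\max_{|S|=n}|\mathrm{tops}(S)|=1+|V|+|E|-\mathrm{vc}(G). \tag{3}$$
Given $S$, let $Y=V\setminus S$, and let $u$ be the number of edges with no endpoint in $Y$. Each house of $\mathrm{tops}(S)$ is the first house of $S$ in the base order, a vertex outside $Y$, or an edge with an endpoint in $Y$. Therefore
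$$|\mathrm{tops}(S)|\le 1+(|V|-|Y|)+(|E|-u).$$
Adding one endpoint of each uncovered edge to $Y$ gives a vertex cover, so $|Y|+u\ge\mathrm{vc}(G)$. This proves the upper bound in (3).

For the lower bound, let $Y$ be a smallest vertex cover, and put $S_0=\{z\}\cup E\cup(V\setminus Y)$. In $S_0$, the house $z$ is the favorite of the agent with the base order. Each vertex $v\notin Y$ is the favorite of the agents $(v,e)$. Each edge $e$ is the favorite of an agent $(v,e)$ with $v\in Y$. Thus $\mathrm{tops}(S_0)=S_0$, and in particular $|S_0|\le n$.

Every agent prefers $z$ to all of $W$. We can therefore fill $S_0$ up to size $n$ with houses of $W$ without changing any favorite. This proves (3), and Lemma 2.1 completes the reduction. ∎

*Proof of Theorem 4.1.* If $\mathsf M\in\mathcal A$, the domain contains all the profiles of Theorem 4.2, so the problem is NP-hard.

Suppose that $\mathsf M\notin\mathcal A$. Form a graph with vertices $\mathrm{first}(x)$ and $\mathrm{last}(x)$ for each of the three symbols $x$. Represent the order $xyz$ by the edge from $\mathrm{first}(x)$ to $\mathrm{last}(z)$. The six orders form a cycle of length six. A pattern violates Definition 2.2 exactly when its edges cover all six vertices.

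A minimal edge cover of this cycle is a disjoint union of paths with one or two edges. There are two possibilities.

- It is a perfect matching. Its three orders then form a Latin square.
- It consists of two paths centered at opposite vertices $\mathrm{first}(x)$ and $\mathrm{last}(x)$. Its four orders then form a copy of $\mathsf M$.

Neither pattern belongs to $\mathcal A$, and $\mathcal A$ is closed under subsets. Hence every profile in the domain is peak-pit, and Theorem 3.1 applies. ∎

**Remark 4.3.** The instance in Theorem 4.2 has $\kappa\le m=O(|V|+|E|)$. Under the Exponential Time Hypothesis, Vertex Cover has no algorithm with running time $2^{o(|V|+|E|)}$ (Impagliazzo et al., 2001). Under this hypothesis, the running time in Theorem 3.10 therefore cannot be improved to $2^{o(\kappa)}(n+m)^{O(1)}$.

## 5 Single-Peaked Preferences with Ties

We now allow complete weak rankings. Envy still requires a strict preference. Number the houses $1,\dots,m$ along a given axis. A ranking is *weakly single-peaked* if $\{h:h\succeq_i g\}$ is an interval for every house $g$; see Fitzsimmons and Lackner (2020) for this notion.

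The first indifference class of agent $i$ is then an interval $P_i=[l_i,r_i]$, and her preference weakly decreases on either side of it. Her ranking has a *shelf* if some indifference class other than the first and the last contains two houses on the same side of $P_i$. Single-plateaued rankings (Moulin, 1984) have no shelves. Neither do interval approvals, which have at most two classes.

**Theorem 5.1.** *Consider instances whose rankings are weakly single-peaked on a given axis.*

1. *If no ranking has a shelf, an allocation minimizing $\mathsf{Envy}$ can be found in time $O(m^3n^3)$.*
2. *In general, minimizing $\mathsf{Envy}$ is NP-hard, even if each ranking has three indifference classes and a unique first choice.*

### 5.1 Rankings without Shelves

With ties, an agent may have several best houses among those in use. Counting envy-free agents then becomes a matching problem. Without shelves, this matching splits into local parts and one interval scheduling problem.

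*Proof of Theorem 5.1(1).* Fix a set $S$ of $n$ houses. A *gap* is a pair $(a,b)$ of consecutive elements of $S\cup\{0,m+1\}$. Agent $i$ *lies in* this gap if $a<l_i\le r_i<b$. If she lies in no gap, her best houses in $S$ are those of $P_i\cap S$.

Suppose that $i$ lies in the gap $(a,b)$. One of the houses in $\{a,b\}\cap S$ is a best house of $S$ for her. If it belongs to her last class, then so does all of $S$, and we call her *indifferent*. Otherwise, since she has no shelf, all her best houses belong to $\{a,b\}$. Which case applies, and her best houses in the second case, depend only on $i$, $a$ and $b$.

Indifferent agents are envy-free in every allocation that uses $S$. Moreover, every matching of agents to houses of $S$ extends to such an allocation. The largest number of envy-free agents for $S$ is therefore the number of indifferent agents, plus the size of a maximum matching of the other agents to their best houses.

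*Marking the houses.* Give each house of $S$ one of three marks. Mark $\mathsf L$ reserves it for the agents in the gap on its left, and mark $\mathsf R$ reserves it for those in the gap on its right. Mark $\mathsf P$ reserves it for the agents who lie in no gap. The points $0$ and $m+1$ carry no mark. From now on, $a$, $b$ and $t$ denote positions together with their marks.

For a possible gap $(a,b)$, let $w(a,b)$ be the sum of two terms. The first is the number of indifferent agents in the gap. The second is the size of a maximum matching of its other agents to their best houses, where $a$ is available only if marked $\mathsf R$, and $b$ only if marked $\mathsf L$. Set $w(0,m+1)=0$.

Our task is now to choose $n$ marked houses that maximize
$$\sum_{\text{gaps }(a,b)}w(a,b)+\nu,$$
where $\nu$ is the size of a maximum matching of agents $i$ to $\mathsf P$-marked houses in $P_i$.

*The recurrence.* We use the decomposition of Baptiste (2006). Renumber the agents so that $r_1\le\dots\le r_n$. For a choice of $s$ marked houses strictly between $a$ and $b$, add up $w$ over the resulting $s+1$ gaps. Add to this the size of a maximum matching of the agents $i\le j$ with $a<l_i<b$ to those of the $s$ houses that are marked $\mathsf P$ and lie in $P_i$. Let $K_j(a,b,s)$ be the largest total over all choices, or $-\infty$ if there is no choice. The optimum is $K_n(0,m+1,n)$.

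For $j=0$ we have $K_0(a,b,0)=w(a,b)$ and
$$K_0(a,b,s)=\max_{a<t<b}\big(K_0(a,t,s-1)+w(t,b)\big)\qquad(s\ge1).$$
For $j\ge1$, we have $K_j(a,b,s)=K_{j-1}(a,b,s)$ unless $a<l_j<b$. In that case, we claim that
$$K_j(a,b,s)=\max\Big\{K_{j-1}(a,b,s),\ \max_{t,s_1,s_2}\big(K_{j-1}(a,t,s_1)+1+K_{j-1}(t,b,s_2)\big)\Big\}.$$
Here $t\in P_j$ is marked $\mathsf P$ and satisfies $t<b$, and $s_1+s_2=s-1$.

Every finite term on the right is attainable. The two subproblems match disjoint sets of agents to disjoint sets of houses, and agent $j$ can take $t$.

For the reverse inequality, fix an optimal choice of marked houses. If some maximum matching omits $j$, the first term suffices. Otherwise, choose a maximum matching in which the house $t$ of agent $j$ is as far to the right as possible.

Suppose that an agent $i<j$ with $l_i\le t$ is matched to a house $t'>t$. Then $t\in P_i$. Also $t'\in P_j$, because $t'\le r_i\le r_j$. Exchanging the two houses moves $j$ to the right, a contradiction. Hence all agents matched to the right of $t$ have $t<l_i<b$, while those matched to its left have $a<l_i<t$. The solution splits as the recurrence requires.

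The table has $O(n^2m^2)$ entries, and each takes time $O(nm)$. An optimal allocation is recovered by tracing back. ∎

### 5.2 Rankings with Shelves

If an agent has a shelf, leaving her first choice vacant makes a long interval of houses acceptable to her. This lets us encode a covering problem.

*Proof of Theorem 5.1(2).* Take a Vertex Cover instance with graph $G=(V,E)$, edges $e_1,\dots,e_\mu$ with $\mu\ge1$, and budget $1\le k<|V|$. For $v\in V$ and $j\in[\mu]$, put
$$c_v(j)=2(\mu-j+1)+|\{v\}\cap e_j|,$$
and let $c_v(\mu+1)=0$. Create $c_v(j)-c_v(j+1)\ge1$ agents of *type* $(v,j)$. The number of agents is $n=\sum_v c_v(1)=2\mu|V|+2$.

The axis consists of the sets $V,R_1,\dots,R_\mu,W$, in this order. We let $|R_j|=2k$ for $j<\mu$ and $|R_\mu|=2k+1$, so that
$$\rho(j):=|R_j|+\dots+|R_\mu|=2k(\mu-j+1)+1.$$
We let $|W|=(2\mu-1)(|V|-k)+1$, which makes $m=n+k$. An agent of type $(v,j)$ has the three classes
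$$\{v\}\ \succ\ (V\setminus\{v\})\cup R_1\cup\dots\cup R_j\ \succ\ \text{all other houses}.$$
These rankings are weakly single-peaked. We claim that $G$ has a vertex cover of size at most $k$ if and only if some allocation has at least $|V|-k+\rho(1)$ envy-free agents.

Consider any allocation. Let $Y$ be the set of vacant houses in $V$, and put $y=|Y|$. Exactly $k$ houses are vacant, so $y\le k<|V|$ and some house of $V$ is in use. Consequently, an agent of type $(v,j)$ with $v\in Y$ is envy-free exactly when her house is in $V\cup R_1\cup\dots\cup R_j$. If $v\notin Y$, she is envy-free exactly when she receives $v$.

No envy-free agent thus lives in $W$. An envy-free agent who lives in $R_j\cup\dots\cup R_\mu$ has a type $(v,j')$ with $v\in Y$ and $j'\ge j$. The number of agents of these types is
$$\lambda(j)=\sum_{v\in Y}c_v(j)=2y(\mu-j+1)+|Y\cap e_j|.$$
For every $j$, the number of envy-free agents is therefore at most $|V|-y+\rho(1)-\rho(j)+\lambda(j)$. If that number reaches $|V|-k+\rho(1)$, rearranging gives
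$$|Y\cap e_j|\ \ge\ 1+(k-y)\big(2(\mu-j+1)-1\big)\ \ge\ 1\qquad\text{for all } j\in[\mu].$$
So $Y$ is a vertex cover of size at most $k$.

Conversely, extend a vertex cover of size at most $k$ to a set $Y\subseteq V$ of size exactly $k$, and leave $Y$ vacant. Give each $v\in V\setminus Y$ to an agent of type $(v,1)$. Since $Y$ is a cover of size $k$, we have $\lambda(j)\ge\rho(j)$ for all $j$.

Now process $R_\mu,R_{\mu-1},\dots,R_1$ in this order. Give each house of $R_j$ to an unassigned agent of a type $(v,j')$ with $v\in Y$ and $j'\ge j$. The inequality $\lambda(j)\ge\rho(j)$ guarantees that such an agent is always available. Finally, give the houses of $W$ to the remaining agents. This allocation has $|V|-k+\rho(1)$ envy-free agents. ∎

## 6 Conclusion

For strict, complete rankings, the tractability of minimizing $\mathsf{Envy}$ on single-peaked and single-dipped profiles follows from one condition on triples of houses. Among value-restricted domains defined by conditions on triples, the peak-pit condition is also necessary, unless $\mathrm P=\mathrm{NP}$. For weakly single-peaked rankings, the problem remains polynomial without shelves and becomes NP-hard when shelves are allowed.

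Two questions remain open. First, our classification does not cover the triple domains that allow a Latin square but forbid the pattern $\mathsf M$. Second, we have placed no bound on the number of agents who move from a given initial allocation. We do not know the complexity of this refinement problem of Hosseini et al. (2025) on peak-pit profiles.
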